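\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\nei}{\mathtt{nei}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\ag}{\operatorname{ag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\si}{\mathsf{si}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\pS}{\mathtt{S}}
\newcommand{\pI}{\mathtt{I}}
\newcommand{\pD}{\mathtt{D}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Ev}{\mathsf{F}\,}
\newcommand{\Al}{\mathsf{G}\,}
\newcommand{\st}[1]{[#1]^{\mathsf{s}}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\cell}{\mathit{cell}}
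\newcommand{\one}{\mathit{one}}

\title{Strategic group STIT logic is decidable\\ when choices may overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.4em}

\begin{abstract}
\noindent
Chen and Ju showed that seven kinds of models determine the same coalition logic under each combination of seriality, independence of agents, and determinism. They proposed studying richer languages. We consider a language with next, until, and STIT operators for the choices and the strategies of all coalitions of a fixed finite set of agents. It contains $\mathsf{ATL}^*$ and group STIT. A coalition sees to it that $\phi$ on a run if some choice (or strategy) compatible with the run ensures $\phi$. Under this reading, validity is undecidable exactly when the models are clear or tree-like, independence is assumed, and there are at least three agents. In all other cases it is decidable, though not in elementary time if there are at least two agents. With at least three agents, the seven kinds give exactly three logics for each combination of assumptions. For the two logics whose models allow overlapping choices, the atemporal fragment is finitely axiomatizable and its satisfiability problem is NP-complete.
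\end{abstract}

\section{Introduction}

\subsection{Group STIT logic and its undecidability}

Coalition Logic \cite{Pau02} and the temporal logics $\mathsf{ATL}$ and $\mathsf{ATL}^*$ \cite{AHK02} describe what coalitions can ensure. STIT logic \cite{BPX01,Hor01} splits this notion in two: $[C]\phi$ says that coalition $C$ sees to it that $\phi$, and ability becomes $\Diamond[C]\phi$. Its models rest on three principles. The choices of an agent \emph{partition} the possible futures. The choices of different agents are \emph{independent}. The choices of a coalition are the \emph{intersections} of choices of its members.

Herzig and Schwarzentruber \cite{HS08} proved that with three or more agents this logic is neither decidable nor finitely axiomatizable, even without temporal operators. The undecidability carries over to $\mathsf{ATL}$ with strategy contexts \cite{TW12}. Known ways to regain decidability restrict the coalitions \cite{Sch12,BL18}, restrict the nesting of operators \cite{LS11}, or weaken the intersection principle \cite{BHT09}.

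\subsection{Seven kinds of models for generalized coalition logics}

Chen and Ju \cite{CJ25} compared seven kinds of models. We group them into three \emph{levels}.
\begin{itemize}
\item Level $\gr$ consists of grand-coalition-first action models. With seriality, independence and determinism, these are the usual concurrent game models.
\item Level $\si$ consists of single-coalition-first action models and neighborhood models. These obey the intersection principle, but two choices of an agent may overlap.
\item Level $\cl$ consists of the clear and the tree-like action models and neighborhood models. These obey the partition principle as well.
\end{itemize}
They proved that Coalition Logic does not distinguish the seven kinds, whichever of seriality, independence and determinism are assumed. They ended by proposing three richer languages: that of $\mathsf{ATL}$, one that detaches the quantifier over actions from the coalition operator, and that of temporal STIT logic.

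\subsection{Our work}

We take one language with all three features. It has next, until, an operator $[C]$ for choices, and an operator $\st C$ for strategies. All coalitions are allowed and the operators nest freely. The formula $[C]\phi$ holds on a run if \emph{some choice of $C$ compatible with the run} ensures $\phi$, and similarly for $\st C\phi$. On clear models, $[C]$ is the standard STIT operator. On the other models it is monotone but need not be normal.

For a fixed set of $n$ agents, and each of the eight combinations of assumptions, we prove the following.
\begin{enumerate}
\item At levels $\gr$ and $\si$, the logic is decidable and has the finite model property. At level $\cl$, it is decidable if and only if independence is not assumed or $n\le2$.
\item If $n\geq2$, none of the logics is decidable in elementary time.
\item At levels $\gr$ and $\si$, the atemporal fragment has a finite axiomatization, and its satisfiability problem is NP-complete.
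\item Kinds at the same level have the same logic. If $n\ge3$, the three levels have different logics.
\end{enumerate}
So group STIT can keep independence, the intersection principle, determinism and its whole language, and still be decidable. It is enough to replace partitions by covers, and decidability then survives the addition of time and long-term strategies. The undecidability in item 1 is essentially the result of \cite{HS08}. To our knowledge, the decidability of the full language and items 2--4 are new.

The decidability proof has two main parts. One reduces arbitrary models to boundedly branching trees while preserving the truth of formulas on every remaining run. The other turns finite abstract models back into finite action models. For deterministic single-coalition-first models, this requires partitioning a finite product into boxes of prescribed shapes, which we do with a method from design theory.

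\paragraph{Structure of the paper}
\begin{itemize}
\item Section \ref{sec:settings} gives the models, the language and the semantics.
\item Section \ref{sec:choice} introduces choice models, and Section \ref{sec:rep} represents the finite ones by action models.
\item Section \ref{sec:dec} proves decidability.
\item Section \ref{sec:ax} treats the atemporal fragment.
\item Section \ref{sec:lower} proves the lower bounds.
\item Section \ref{sec:main} assembles the classification, and Section \ref{sec:concl} lists open questions.
\end{itemize}

\section{General settings of strategic group STIT logics}\label{sec:settings}

\subsection{Action models and neighborhood models}

Fix a countably infinite set of atoms and a set $\AG$ of $n\ge1$ agents. An \emph{action model} has a nonempty set of states, each labeled by a set of atoms, and a nonempty set of actions. A \emph{joint action} $\sigma_C$ of $C\subseteq\AG$ assigns an action to each member of $C$. It is a \emph{profile} if $C=\AG$. At a state $s$ it has a set $\out_C(s,\sigma_C)$ of outcome states, and it is \emph{available} if this set is nonempty.

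\begin{definition}[Four kinds of action models \cite{CJ25}]
An action model is \emph{grand-coalition-first} if $\out_C(s,\sigma_C)$ is always the union of the sets $\out_\AG(s,\sigma)$ for profiles $\sigma\supseteq\sigma_C$. Such a model is:
\begin{itemize}
\item \emph{single-coalition-first} if $\out_C(s,\sigma_C)=\bigcap_{a\in C}\out_a(s,\sigma_a)$ whenever $C\ne\emptyset$;
\item \emph{clear} if, at each state, distinct profiles have disjoint outcome sets;
\item \emph{tree-like} if each state is reached from a fixed root by exactly one alternating sequence of states and profiles.
\end{itemize}
It is \emph{serial} ($\pS$) if each state has an available profile. It is \emph{independent} ($\pI$) if the union of available joint actions of disjoint coalitions is available. It is \emph{deterministic} ($\pD$) if each profile has at most one outcome at each state. For $X\subseteq\{\pS,\pI,\pD\}$, an \emph{$X$-model} is one with the properties in $X$.
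\end{definition}

We write $W_s=\out_\emptyset(s,\emptyset)$ for the set of successors of $s$, and call $s$ \emph{terminal} if $W_s=\emptyset$. The nonempty sets $\out_C(s,\sigma_C)$ are the \emph{actual powers} of $C$ at $s$. They form the set $\nei_C(s)$. A \emph{neighborhood model} specifies only states, labels and the sets $\nei_C(s)$. We use the following results; the second can serve here as the definition of the three remaining kinds.

\begin{fact}[\cite{CJ25}]\label{fact:cj}
\leavevmode
\begin{enumerate}
\item Tree-like action models are clear, and clear ones are single-coalition-first. In a clear model, each $\nei_a(s)$ is a partition of $W_s$.
\item The single-coalition-first, clear and tree-like neighborhood $X$-models are exactly the models of actual powers of the single-coalition-first, clear and tree-like action $X$-models, respectively.
\item The unravelling of a grand-coalition-first $X$-model at a state, whose states are the finite alternating sequences of states and profiles leading from it, is a tree-like $X$-model.
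\end{enumerate}
\end{fact}

\subsection{Language and semantics}

\begin{definition}[The language $\Phi$]
With $p$ an atom and $C\subseteq\AG$,
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\nx\phi\mid\phi\Un\phi\mid[C]\phi\mid\st C\phi .
\]
We put $\Box=[\emptyset]$, $\Diamond=\neg\Box\neg$, $\Ev\phi=\top\Un\phi$ and $\Al\phi=\neg\Ev\neg\phi$.
\end{definition}

A \emph{path} is a finite nonempty sequence of states, each a successor of the previous one. A \emph{run} is such a sequence that is infinite or ends in a terminal state. A \emph{$C$-strategy} $\xi$ at $s$ assigns a member of $\nei_C(t)$ to each path from $s$ to a nonterminal state $t$. It \emph{admits} a run $\pi$ from $s$ if $\pi_{i+1}\in\xi(\pi_0\dots\pi_i)$ whenever $\pi_{i+1}$ exists. Every strategy admits some run.

\begin{definition}[Semantics]\label{def:sem}
Formulas are evaluated on runs. Truth \emph{at position $i$} means truth on the suffix starting there. The Boolean clauses are standard, and:
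\begin{itemize}
\item $\pi\Vdash p$ iff $p$ labels $\pi_0$;
\item $\pi\Vdash\nx\phi$ iff position $1$ exists and $\phi$ holds there;
\item $\pi\Vdash\phi\Un\psi$ iff $\psi$ holds at some position and $\phi$ holds at all earlier ones;
\item $\pi\Vdash[C]\phi$ iff some $Y\in\nei_C(\pi_0)$ contains $\pi_1$, and every run $\rho$ from $\pi_0$ with $\rho_1\in Y$ satisfies $\phi$ (if $\pi_0$ is terminal, iff $\pi\Vdash\phi$);
\item $\pi\Vdash\st C\phi$ iff some $C$-strategy at $\pi_0$ admits $\pi$ and admits only runs satisfying $\phi$.
\end{itemize}
The \emph{logic} of a class of models is the set of formulas true on all their runs.
\end{definition}

The operator of Coalition Logic is expressed by $\Diamond[C]\nx\phi$, and the operator $\langle\!\langle C\rangle\!\rangle\phi$ of $\mathsf{ATL}^*$ with perfect recall by $\Diamond\st C\phi$. In the next two examples, the outcome states loop, and any further agents have one action. Both models are serial, independent and deterministic.

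\begin{example}\label{ex:si}
Agent $a$ sets a switch left or right, and agent $b$ stops a train or lets it go. Stopping gives $w$. Going gives $u$ or $v$, according to the switch. The model is single-coalition-first, and the powers of $a$ are $\{w,u\}$ and $\{w,v\}$. Let $p$ label $w,u$ and $q$ label $w,v$. The run through $w$ refutes
\begin{equation}\label{eq:normal}
[a]\nx p\wedge[a]\nx q\to[a](\nx p\wedge\nx q).
\end{equation}
\end{example}

\begin{example}\label{ex:gr}
Agents $a,b,c$ choose bits. If $a$ and $b$ agree, the outcome is $z$. If they choose $(1,0)$, then $c$ selects $w$ or $u$. If they choose $(0,1)$, then $c$ selects $w$ or $v$. Let $p$ label $z,w,u$ and $q$ label $z,w,v$. The run through $w$ refutes
\begin{equation}\label{eq:agg}
[a]\nx p\wedge[b]\nx q\to[\{a,b\}](\nx p\wedge\nx q).
\end{equation}
\end{example}

\paragraph{Remarks}
Runs do not record which profile was played. Recording it amounts to unravelling, which leads back to level $\cl$. Overlap is familiar for strategies: Horty \cite[Ch.~7]{Hor01} noted that their outcome sets need not form a partition, and worked with a fused ability operator; see also \cite{BHT06}.

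The clause for $[C]$ is the usual interior clause of topological semantics, applied to a cover. Logics of pointwise intersections of neighborhoods were axiomatized by Van De Putte and Klein \cite{VK18}, and logics of joins of topologies by Baltag, Gattinger and Gomes \cite{BGG25}. These are the closest relatives of our atemporal logic at level $\si$ without independence.

\section{Choice models}\label{sec:choice}

The language sees only unions of actual powers. We now describe these directly.

\subsection{Choice spaces and their properties}

\begin{definition}[Choice spaces and plans]
A \emph{choice space} $\fA$ is a set $W$ with families $O_C\subseteq\mathcal P(W)$ of \emph{$C$-open} sets, for $C\subseteq\AG$. Each family is closed under arbitrary unions, $O_\emptyset=\{\emptyset,W\}$, and $O_C\subseteq O_E$ if $C\subseteq E$. The largest $C$-open subset of $Z$ is $\Int_CZ$.

A \emph{commitment} is a pair $(C,U)$ with $C\neq\emptyset$ and $\emptyset\ne U\in O_C$. A \emph{plan} $P$ is a set of commitments with pairwise disjoint coalitions. The union of these coalitions is $\ag(P)$. Define
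\[
K(\emptyset)=W,\qquad K(\{(C,U)\})=U,\qquad K(P)=\Int_{\ag(P)}\bigcap_{Q\subsetneq P}K(Q)\quad\text{if }|P|\ge2 .
\]
\end{definition}

Note that $K(P)$ is $\ag(P)$-open, and that $K(P)\subseteq K(Q)$ if $Q\subseteq P$.

\begin{definition}[Properties of choice spaces]
A choice space is:
\begin{itemize}
\item \emph{serial} if $W\ne\emptyset$;
\item \emph{independent} if $K(P)\ne\emptyset$ for every nonempty plan $P$;
\item \emph{deterministic} if $O_\AG=\mathcal P(W)$;
\item \emph{aggregative} if $U\cap V\in O_{C\cup E}$ whenever $U\in O_C$, $V\in O_E$ and $C\cap E=\emptyset$;
\item \emph{clear} if there are partitions $\Pi_a$ of $W$ such that the $C$-open sets are the unions of \emph{$C$-cells}. Two points lie in the same $C$-cell if they lie in the same member of $\Pi_a$ for all $a\in C$.
\end{itemize}
For a level $\lambda$, a \emph{$(\lambda,X)$-space} has the properties in $X$, is aggregative if $\lambda=\si$, and is clear if $\lambda=\cl$.
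\end{definition}

Clear spaces are aggregative. In an aggregative space, $K(P)$ is the intersection of the sets occurring in $P$.

Let $\fA^d$ result from $\fA$ by making all sets $\AG$-open. This preserves aggregativity. It also preserves independence: a plan containing a commitment of $\AG$ is a singleton, and for other plans $K(P)$ can only grow.

A \emph{choice model} is a set of labeled states, together with a choice space $\fA_s$ on a set $W_s$ of states for each state $s$. It is a \emph{$(\lambda,X)$-choice model} if every $\fA_s$ is a $(\lambda,X)$-space. Formulas are interpreted by Definition \ref{def:sem}, with the nonempty $C$-open sets in place of $\nei_C(s)$. We regard a model of any of the seven kinds as a choice model whose $C$-open sets are the unions of actual powers of $C$.

\begin{lemma}\label{lem:having}
An $X$-model of level $\lambda$ gives a $(\lambda,X)$-choice model in which the same formulas hold on each run.
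\end{lemma}

\begin{proof}
By Fact \ref{fact:cj}, it suffices to treat action models, and only independence needs an argument. Given a plan $P$ at $s$, choose for each $(C,U)\in P$ an available $\sigma_C$ whose outcomes lie in $U$. For nonempty $Q\subseteq P$, let $Y_Q$ be the outcome set of the union of the joint actions chosen for $Q$. It is nonempty and $\ag(Q)$-open, and it shrinks as $Q$ grows. By induction on $|Q|$, $Y_Q\subseteq K(Q)$. So $K(P)\ne\emptyset$.

For truth, note that powers are open. Conversely, an open set can be shrunk to a power containing any given one of its points. Hence a choice or strategy using open sets can be shrunk to one using powers that is still compatible with a given run.
\end{proof}

\subsection{Morphisms}

A \emph{morphism of spaces} is a surjection under which images and preimages of $C$-open sets are $C$-open, for all $C$. A \emph{morphism of choice models} is a label-preserving map $f$ on states that restricts to a morphism from $\fA_s$ to $\fA_{f(s)}$ for every $s$. It maps runs to runs.

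\begin{lemma}\label{lem:morph}
If $f$ is a morphism of choice models, then $\pi\Vdash\phi$ iff $f\pi\Vdash\phi$.
\end{lemma}

\begin{proof}
We use induction on $\phi$, and consider $\st C\psi$. If $\xi$ is a witness for $f\pi$, then playing the preimage of $\xi(fh)$ after each path $h$ is a witness for $\pi$.

Conversely, let $\xi'$ be a witness for $\pi$. We define $\xi$ together with a lift of each path that follows $\xi$. The lift of $f(\pi_0)$ is $\pi_0$. If $h$ has lift $h'$, put $\xi(h)=f(\xi'(h'))$. For $t\in\xi(h)$, lift $ht$ to some $h't'$ with $t'\in\xi'(h')$ and $f(t')=t$. In doing so, lift initial segments of $f\pi$ to those of $\pi$. Then $\xi$ admits $f\pi$, and every run it admits is the image of a run admitted by $\xi'$.

For $[C]\psi$, apply the same argument to strategies that play the whole successor set after the first move. The other cases are immediate.
\end{proof}

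\begin{lemma}\label{lem:level}
For each $X$, kinds of the same level have the same logic.
\end{lemma}

\begin{proof}
By Fact \ref{fact:cj}, we need only compare a clear action model with its unravelling. In a clear model, each successor comes from exactly one profile. So the last-state map is bijective on successor sets and preserves all outcome sets. It is therefore a morphism.
\end{proof}

From now on, an \emph{action model of level} $\gr$, $\si$ or $\cl$ means a grand-coalition-first, single-coalition-first or clear one, respectively.

\section{Representation of finite choice models by finite action models}\label{sec:rep}

\subsection{Games}

A \emph{game} consists of nonempty action sets $A_a$ for $a\in\AG$, a nonempty set $W$ of outcomes, and a nonempty set $B_w\subseteq\prod_aA_a$ for each $w\in W$. For a joint action $\sigma_C$, let $\out(\sigma_C)$ be the set of $w$ such that some profile in $B_w$ extends $\sigma_C$. In the \emph{space of the game}, the $C$-open sets are the unions of such sets.

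A game is \emph{total} if each profile has an outcome, and \emph{deterministic} if each has at most one. It is \emph{rectangular} if each $B_w$ is a \emph{box}, that is, a product $\prod_aB_{w,a}$. It is \emph{clear} if each $B_w$ is a singleton. Rectangular games satisfy the single-coalition-first equation. The space of a total game is independent, by the proof of Lemma \ref{lem:having}.

\begin{definition}[Plan games]
Let $\fA$ be a choice space, $\mathcal G$ a finite set of commitments, and $\emptyset\ne V\subseteq W$. In the game $G(\mathcal G,V)$, agent $a$ plays either $\mathit{idle}$ or some $(C,U)\in\mathcal G$ with $a\in C$. For a joint action $\sigma_E$, let $P(\sigma_E)$ be the plan consisting of those $(C,U)$ with $C\subseteq E$ that all members of $C$ play. The outcome set of a profile $\sigma$ is $K(P(\sigma))\cap V$.
\end{definition}

\begin{lemma}\label{lem:plan}
The $E$-open sets of $G(\mathcal G,V)$ are the unions of sets $K(P)\cap V$, where $P\subseteq\mathcal G$ is a plan with $\ag(P)\subseteq E$.
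\end{lemma}

\begin{proof}
Every profile $\sigma\supseteq\sigma_E$ has $P(\sigma)\supseteq P(\sigma_E)$, with equality if the other agents are idle. So $\out(\sigma_E)=K(P(\sigma_E))\cap V$. Each plan in the statement is $P(\sigma_E)$ for some $\sigma_E$.
\end{proof}

\subsection{Determinization of rectangular games}

A rectangular game covers its available profiles by boxes. It is deterministic when the boxes are disjoint. We make them disjoint by copying actions, without shrinking the projection of any box.

Let $G'$ and $G$ be rectangular games. We say that $G'$ \emph{refines} $G$ if there are surjections $r_a:A'_a\to A_a$ and $f:W'\to W$ such that, with $r$ acting coordinatewise:
\begin{itemize}
\item[(R1)] $r(B'_x)=B_{f(x)}$ for all $x\in W'$;
\item[(R2)] $f(\out'(\tau_E))=\out(r\tau_E)$ for all joint actions $\tau_E$ with $E\ne\AG$;
\item[(R3)] a profile $\tau$ has an outcome iff $r\tau$ has one.
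\end{itemize}
Refinements compose. The inclusion $\subseteq$ in (R2) follows from (R1).

\begin{theorem}[Determinization]\label{thm:det}
Every finite rectangular game $G$ has a finite deterministic refinement $G'$. If $\fA$ is the space of $G$, then $f$ is a morphism from the space of $G'$ to $\fA^d$.
\end{theorem}

\begin{proof}
Call a game \emph{$q$-regular} if every profile has either no outcome or exactly $q$ outcomes.

\emph{Step 1: $G$ has a finite $q$-regular refinement for some $q\geq1$.}
Replace each action by $m$ copies. For $w\in W$ and $\tau\in B_w$, let $\mathcal B(w,\tau)$ be the set of boxes whose side $a$, for each $a$, consists of all copies of $\tau_a$ and exactly one copy of each other member of $B_{w,a}$. A profile lying over $\rho\in B_w$ belongs to a fraction $m^{-d(\rho,\tau)}$ of these boxes, where $d$ is Hamming distance. For each $w$, consider the linear system
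\[
\sum_{\tau\in B_w}c_{w,\tau}\,m^{-d(\rho,\tau)}=\frac1{|\out(\rho)|}\qquad(\rho\in B_w).
\]
Its matrix tends to the identity as $m\to\infty$. So for some $m$, all these systems have positive rational solutions. Choose $q$ such that all numbers $q\,c_{w,\tau}/|\mathcal B(w,\tau)|$ are integers. For each $w$, $\tau$ and each box in $\mathcal B(w,\tau)$, create this many outcomes with that box, and map them to $w$. A profile over $\rho$ now has exactly $q/|\out(\rho)|$ outcomes over each $w\in\out(\rho)$, and no others. This gives $q$-regularity and (R1)--(R3).

\emph{Step 2: if $G$ is $q$-regular and a prime $p$ divides $q$, then $G$ has a finite $(q/p)$-regular refinement.}
Assume the sets $A_a$ are disjoint, let $A$ be their union, and fix an agent $a_0$. Take indeterminates $x_\alpha$ for $\alpha\in A$. For each $\alpha\in A_{a_0}$, consider the rational functions
\[
g_\rho=\prod_{b\ne a_0}(x_\alpha-x_{\rho_b})^{-1}\qquad(\rho\text{ a profile with }\rho_{a_0}=\alpha).
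\]
They are distinct monomials in the algebraically independent elements $(x_\alpha-x_\beta)^{-1}$, $\beta\ne\alpha$. Hence they are linearly independent over $\mathbb F_p$. There are only finitely many nontrivial $\mathbb F_p$-combinations of them. So we can give the $x_\alpha$ distinct values in a large finite field $\mathbb F\supseteq\mathbb F_p$ such that this independence persists for every $\alpha\in A_{a_0}$.

Let $\Tr:\mathbb F\to\mathbb F_p$ be a nonzero $\mathbb F_p$-linear map. For a profile $\rho$ and $v\in\mathbb F^\AG$, put
\[
\ell_\rho(v)=\Tr\Big(\sum_a v_a\prod_{b\ne a}(x_{\rho_a}-x_{\rho_b})^{-1}\Big).
\]
By Lagrange's formula, the argument of $\Tr$ is the coefficient of $z^{n-1}$ in the polynomial of degree $<n$ that takes the value $v_a$ at $x_{\rho_a}$ for each $a$.

The functionals $y\mapsto\ell_\rho(y\circ\rho)$ on $\mathbb F^A$ are linearly independent over $\mathbb F_p$. Indeed, suppose a combination with coefficients $e_\rho$ vanishes. Evaluate it at the vectors $y$ supported on one $\alpha\in A_{a_0}$. This gives $\Tr(t\sum_{\rho_{a_0}=\alpha}e_\rho g_\rho)=0$ for all $t\in\mathbb F$. So the sum is $0$, and its coefficients are $0$.

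For each profile $\rho$ with outcomes, choose a coloring $\gamma_\rho:\out(\rho)\to\mathbb F_p$ that uses each color $q/p$ times. By the independence just shown, each $w$ has a vector $y_w\in\mathbb F^A$ with
\[
\ell_\rho(y_w\circ\rho)=\gamma_\rho(w)\quad\text{for all }\rho\in B_w .
\]
Let $H$ be the set of polynomials over $\mathbb F$ of degree $<n$ whose coefficient of $z^{n-1}$ lies in the kernel of $\Tr$. Define $A'_a=A_a\times\mathbb F$, $W'=W\times H$, and
\[
B'_{(w,h),a}=\{(\alpha,\;y_w(\alpha)+h(x_\alpha))\mid\alpha\in B_{w,a}\}.
\]
Let $r_a$ and $f$ be the first projections. Then (R1) holds.

The profile $(\rho,v)$ has the outcome $(w,h)$ iff $\rho\in B_w$ and $h$ interpolates $v-y_w\circ\rho$ at the points $x_{\rho_a}$. The unique interpolant of degree $<n$ lies in $H$ iff $\ell_\rho(v)=\gamma_\rho(w)$. So $(\rho,v)$ has exactly $q/p$ outcomes if $\rho$ has any, and none otherwise. This gives regularity and (R3). Finally, fewer than $n$ values can be interpolated by a polynomial whose coefficient of $z^{n-1}$ is $0$. Such a polynomial lies in $H$, which gives (R2).

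Apply Step 1, and then Step 2 until $q=1$. It remains to see that $f$ is a morphism. For $\AG$, all sets are open on both sides. For $E\ne\AG$, images of open sets are open by (R2). If $f(x)\in\out(\sigma_E)$, then (R1) gives $\tau_E$ over $\sigma_E$ with $x\in\out'(\tau_E)\subseteq f^{-1}(\out(\sigma_E))$. So preimages of open sets are open.
\end{proof}

\subsection{The representation theorem}

\begin{theorem}[Representation]\label{thm:rep}
For all $\lambda$ and $X$, every finite $(\lambda,X)$-choice model is the image under a morphism of an action $X$-model of level $\lambda$ with finitely many states and actions.
\end{theorem}

\begin{proof}
Let $\fA$ be a finite nonempty $(\lambda,X)$-space. We first find a finite game whose space has a morphism to $\fA$. It must be total if $\pI\in X$, deterministic if $\pD\in X$, rectangular if $\lambda=\si$, and clear if $\lambda=\cl$.

\emph{Level $\cl$.} Agent $a$ chooses a member of $\Pi_a$, and the outcome set is the intersection of the chosen sets.

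\emph{Level $\gr$.} Take $G(\mathcal G,W)$, with $\mathcal G$ the set of all commitments. By Lemma \ref{lem:plan}, its space is $\fA$. It is total if $\fA$ is independent. If $\pD\in X$, let each agent also name a residue modulo $|W|$. For each profile $\sigma$ with outcomes, fix a surjection from the residues to $\out(\sigma)$, and select the outcome by applying it to the sum of the named residues. The powers of coalitions other than $\AG$ do not change, so the space is $\fA^d=\fA$.

\emph{Level $\si$.} Agent $a$ plays either $\mathit{idle}$ or a triple $(C,U,j)$, where $(C,U)$ is a commitment, $a\in C$, and $j\in\{0,\dots,n\}$ is a \emph{tag}. Let $P(\sigma_E)$ consist of those $(C,U)$ with $C\subseteq E$ that all members of $C$ play with a common tag. For each profile $\sigma$, fix a tag $j(\sigma)$ not occurring in it. The outcomes are the pairs $(w,\sigma)$ with $w\in K(P(\sigma))$. Their boxes are given by
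\[
B_{(w,\sigma),a}=\{\sigma_a\}\cup\{(C,U,j(\sigma))\in A_a\mid w\in U\}.
\]
The game is total if $\fA$ is independent. Put $f(w,\sigma)=w$. We claim that
\begin{equation}\label{eq:image}
f(\out(\tau_E))=K(P(\tau_E)).
\end{equation}
For $\supseteq$, extend $\tau_E$ by idle actions to $\sigma$ and use the outcome $(w,\sigma)$. For $\subseteq$, let $(w,\sigma)\in\out(\tau_E)$, and let $(C,U)\in P(\tau_E)$ have tag $j$. If $j=j(\sigma)$, then $w\in U$ by the definition of the box. Otherwise $\tau_E$ agrees with $\sigma$ on $C$, so $(C,U)\in P(\sigma)$ and again $w\in U$. By aggregativity, $w\in K(P(\tau_E))$.

By \eqref{eq:image}, $f$ is onto and maps open sets to open sets. Let $(C,U)$ be a commitment and $(w,\sigma)\in f^{-1}(U)$. The joint action in which all members of $C$ play $(C,U,j(\sigma))$ has $(w,\sigma)$ as an outcome, and by \eqref{eq:image} all its outcomes lie in $f^{-1}(U)$. So $f^{-1}(U)$ is $C$-open, and $f$ is a morphism. If $\pD\in X$, apply Theorem \ref{thm:det} and compose the two maps. Totality is preserved by (R3).

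Now take a finite $(\lambda,X)$-choice model. For each nonterminal $s$, choose such a game $G_s$, with morphism $f_s$. The new states are the old ones together with the outcomes of all $G_s$, taken to be disjoint. Let $f$ be the identity on old states and $f_s$ on the outcomes of $G_s$. A state $x$ has the label of $f(x)$. It is terminal if $f(x)$ is, and otherwise $G_{f(x)}$ is played at it. Profiles that do not belong to this game have no outcomes. This is the required model.
\end{proof}

\paragraph{Remarks}
Unanimous declarations and the sum of residues come from Pauly's representation proof \cite{Pau02}. Step 2 of Theorem \ref{thm:det} adapts the block spreading method of Wilson \cite{Wil74} and Blanchard \cite{Bla95}, which lowers the index of a design by blowing up its points. Chen, Ju and \AA gotnes represent the actual powers themselves, for two agents \cite{CJA26a} and without independence \cite{CJA26b}. Theorem \ref{thm:rep} covers any number of independent agents, but concerns only unions of powers.

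\section{Decidability and the finite model property}\label{sec:dec}

Call $(\lambda,X)$ \emph{tame} if $\lambda\ne\cl$, or $\pI\notin X$, or $n\le2$.

\subsection{Small substitutes for choice spaces}

\begin{definition}[Substitutes]
Let $\fA$ be a nonempty choice space and $\mathcal Z\subseteq\mathcal P(W)$. A \emph{$\mathcal Z$-substitute} for $\fA$ is a nonempty space $\fA'$ with a map $g:W'\to W$ such that
\[
\Int_Cg^{-1}(Z)=g^{-1}(\Int_CZ)\qquad\text{for all }Z\in\mathcal Z\text{ and }C\subseteq\AG.
\]
\end{definition}

\begin{lemma}\label{lem:sub}
Let $(\lambda,X)$ be tame. There is a computable function $b$ such that every nonempty $(\lambda,X)$-space has, whenever $|\mathcal Z|\le m$, a $\mathcal Z$-substitute that is a $(\lambda,X)$-space with at most $b(m)$ points. For $\lambda\ne\cl$, we can take $b(m)=(m+1)(2^nm+1)^n$.
\end{lemma}

\begin{proof}
\emph{Levels $\gr$ and $\si$.} Let $\mathcal G$ be the set of commitments of the form $(C,\Int_CZ)$ with $Z\in\mathcal Z$. At most $(2^nm+1)^n$ plans are included in $\mathcal G$. For each such plan $P$ and each $Z\in\mathcal Z\cup\{\emptyset\}$ with $K(P)\not\subseteq Z$, choose a point of $K(P)\setminus Z$. Let $V$ be the set of chosen points, $\fA'$ the space of $G(\mathcal G,V)$, and $g$ the inclusion.

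By Lemma \ref{lem:plan}, $V\cap\Int_CZ$ is $C$-open in $\fA'$. Conversely, suppose that $P\subseteq\mathcal G$, $\ag(P)\subseteq C$ and $K(P)\cap V\subseteq Z$. Then $K(P)\subseteq Z$ by the choice of $V$, so $K(P)\subseteq\Int_CZ$. Thus $\fA'$ is a substitute.

If $\fA$ is independent, then $V$ meets every $K(P)$ with $P\subseteq\mathcal G$. So the game is total and $\fA'$ is independent. If $\fA$ is aggregative, then $K(P)\cap K(Q)=K(P\cup Q)$ whenever $\ag(P)$ and $\ag(Q)$ are disjoint. So $\fA'$ is aggregative. If $\pD\in X$, use $(\fA')^d$; then $\Int_\AG$ is the identity on both sides.

\emph{Level $\cl$.} The \emph{type} of a point records which of the sets $Z$ and $\Int_CZ$ contain it, for $Z\in\mathcal Z$ and $C\subseteq\AG$. We write $t\in Z$ and $t\in\Int_CZ$ accordingly. Let $t,t'$ range over the realized types. Take $n$-ary predicates $R_t$ and variables $\bar x=(x_a)_{a\in\AG}$, and put
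\[
\delta_{C,Z}(\bar x)=\bigvee_{t'\notin Z}\exists(x_a)_{a\notin C}\,R_{t'}(\bar x).
\]
Let $\Theta$ be the conjunction of the following first-order sentences:
\begin{enumerate}
\item $\bigvee_t\exists\bar x\,R_t(\bar x)$;
\item $\forall\bar x(R_t(\bar x)\to\neg\delta_{C,Z}(\bar x))$ if $t\in\Int_CZ$, and $\forall\bar x(R_t(\bar x)\to\delta_{C,Z}(\bar x))$ otherwise;
\item if $\pD\in X$: $\forall\bar x(R_t(\bar x)\to\neg R_{t'}(\bar x))$ for $t\ne t'$;
\item if $\pI\in X$: $\forall\bar x\bigvee_tR_t(\bar x)$.
\end{enumerate}
$\Theta$ holds on the domain $W$ if $R_t(\bar x)$ means that some point of type $t$ shares its $a$-cell with $x_a$ for every $a$.

Conversely, given a model of $\Theta$, let $W'$ be the set of pairs $(\bar x,t)$ with $R_t(\bar x)$. Let $\Pi_a$ group these pairs by the value of $x_a$, and let $g(\bar x,t)$ be any point of type $t$. By items 1 and 2, this clear space is a substitute. By items 3 and 4, it has the properties in $X$.

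If $\pI\notin X$, then $\Theta$ is in the guarded fragment. If $n\le2$, it is in the two-variable fragment. Both fragments are decidable and have the finite model property \cite{Gra99,Mor75}. For a given $m$, only finitely many sentences $\Theta$ are possible. We compute $b(m)$ by finding a finite model for each satisfiable one.
\end{proof}

\subsection{Some facts about strategies}

Fix a choice model. For a path $h$ ending in $t$ and a run $\rho$ from $t$, let $h\cdot\rho$ be the run obtained by joining them at $t$. Say that $C$ \emph{wins $\psi$ after $h$} if some $C$-strategy at $t$ admits only runs $\rho$ with $h\cdot\rho\Vdash\psi$. Put
\[
Z_C(h,\psi)=\{u\in W_t\mid C\text{ wins $\psi$ after }hu\}.
\]

\begin{lemma}\label{lem:unfold}
\leavevmode
\begin{enumerate}
\item If $\pi_0$ is not terminal, then $\pi\Vdash[C]\psi$ iff $\pi_1\in\Int_CZ_\emptyset(\pi_0,\psi)$.
\item $\pi\Vdash\st C\psi$ iff $\pi\Vdash\psi$ and $\pi_{i+1}\in\Int_CZ_C(\pi_0\dots\pi_i,\psi)$ whenever $\pi_{i+1}$ exists.
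\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 restates the definition. For item 2, the move of a witnessing strategy after $\pi_0\dots\pi_i$ is open, contains $\pi_{i+1}$, and is included in $Z_C(\pi_0\dots\pi_i,\psi)$. Conversely, let $C$ play the stated interiors while the run follows $\pi$. When the run first leaves $\pi$, $C$ wins $\psi$ after the current path, and switches to a strategy that shows this.
\end{proof}

Pad finite runs with a dummy symbol, and give runs the product of the discrete topologies. By Lemma \ref{lem:unfold}, $\st C$ intersects a set of runs with a closed set, and $[C]\psi$ depends only on the first two states. By induction, every formula defines a Borel set of runs.

Fix a finite set of atoms and a number $k$. Let $\Sigma_k$ be the set of formulas over these atoms in which non-Boolean operators are nested at most $k$ deep. Up to Boolean equivalence and replacement of equivalents, $\Sigma_k$ is finite, with a computable bound $N$ on its size. Let $\mathcal L_s$ be the family of sets $\{\pi\mid\pi_0=s,\ \pi\Vdash\psi\}$ for $\psi\in\Sigma_k$. So $|\mathcal L_s|\le N$. For $L\in\mathcal L_s$ and $t\in W_s$, put $L/t=\{\rho\mid\rho_0=t,\ s\rho\in L\}$.

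\begin{lemma}\label{lem:res}
If $L\in\mathcal L_s$ and $t\in W_s$, then $L/t\in\mathcal L_t$.
\end{lemma}

\begin{proof}
For each $\psi$ we find $\psi'$, of no greater depth, such that $s\rho\Vdash\psi$ iff $\rho\Vdash\psi'$ for all runs $\rho$ from $t$. Atoms and formulas $[C]\psi$ become $\top$ or $\bot$. The operation commutes with Boolean connectives. Put $(\nx\psi)'=\psi$ and $(\psi\Un\chi)'=\chi'\vee(\psi'\wedge(\psi\Un\chi))$. By Lemma \ref{lem:unfold}, we can take $(\st C\psi)'$ to be $\st C(\psi')$ if $t\in\Int_CZ_C(s,\psi)$, and $\bot$ otherwise.
\end{proof}

A \emph{goal} is a pair $(s,L)$ with $L\in\mathcal L_s$. It is \emph{won} by $C$ if some $C$-strategy at $s$ admits only runs in $L$, and \emph{lost} otherwise. The next lemma shows that, in a tree, one set of successors per goal and coalition is enough to witness all wins and losses.

\begin{lemma}\label{lem:uniform}
Suppose the successor relation of the model is a rooted tree, and fix $C$. There are sets $Y_C(s,L)\subseteq W_s$, for all goals with $s$ nonterminal, such that:
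\begin{enumerate}
\item If $(s,L)$ is won, $Y_C(s,L)$ is nonempty and $C$-open. If it is lost, $Y_C(s,L)$ meets every nonempty $C$-open set.
\item If $t\in Y_C(s,L)$, then $(t,L/t)$ is won iff $(s,L)$ is.
\item Let $\pi$ be a run from $s$, let $L_0=L$ and $L_{i+1}=L_i/\pi_{i+1}$. If $\pi_{i+1}\in Y_C(\pi_i,L_i)$ whenever $\pi_{i+1}$ exists, then $\pi\in L$ iff $(s,L)$ is won.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be a subtree with root $s$. Call it a \emph{positive certificate} for $(s,L)$ if $T\cap W_t$ is nonempty and $C$-open for all nonterminal $t\in T$, and all runs from $s$ inside $T$ are in $L$. Call it a \emph{negative certificate} if each such $T\cap W_t$ meets every nonempty $C$-open set, and no run from $s$ inside $T$ is in $L$. A goal is won iff it has a positive certificate. No goal has certificates of both signs, since they would share a run.

A lost goal has a negative certificate. Consider the game in which $C$ repeatedly picks a nonempty open set and an opponent picks the next state from it. Games with Borel payoff on arbitrary sets of moves are determined (Martin; see \cite[Theorem 20.5]{Kec95}). So the opponent has a strategy that avoids $L$. Build $T$ from $s$ onwards, attaching to each of its states one partial play that reaches it and follows this strategy. The children of $t$ in $T$ are the opponent's answers to all moves of $C$ after the play attached to $t$. Each child gets one of the extensions that produce it. Then every run inside $T$ comes from a play following the strategy.

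Fix a certificate $T(\gamma)$ for every goal $\gamma$, and well-order the goals. Say that $\gamma=(r,L')$ \emph{covers} $(s,L)$ if $s\in T(\gamma)$ and $L$ arises from $L'$ by applying $/$ along the path from $r$ to $s$. In that case the part of $T(\gamma)$ from $s$ onwards is a certificate of the same sign for $(s,L)$. Every goal covers itself. Let $\mu(s,L)$ be the least goal covering $(s,L)$, and put $Y_C(s,L)=T(\mu(s,L))\cap W_s$. Item 1 follows.

If $t\in Y_C(s,L)$, then $\mu(s,L)$ covers $(t,L/t)$. This gives item 2, and also $\mu(t,L/t)\le\mu(s,L)$. Along a run as in item 3, $\mu(\pi_i,L_i)$ is therefore constant from some position $i$ on. The suffix from $i$ then lies inside one certificate for $(\pi_i,L_i)$. So it is in $L_i$ iff this goal is won. Item 3 now follows from item 2.
\end{proof}

\subsection{Reduction to boundedly branching trees}

\begin{lemma}\label{lem:tree}
Let $(\lambda,X)$ be tame. From $\phi$ one can compute a number $\beta$ such that, if $\phi$ is satisfiable in a $(\lambda,X)$-choice model, then it is satisfiable in one that is a tree with branching at most $\beta$.
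\end{lemma}

\begin{proof}
Replace the states by the paths from the first state of a run satisfying $\phi$. By Lemma \ref{lem:morph}, we get a tree $\mathcal M$ in which $\Diamond\phi$ holds on all runs from the root. Choose $\Sigma_k$ so that it contains $\Diamond\phi$. For nonterminal $s$, let $\mathcal Z_s$ consist of the sets
\[
\{t\in W_s\mid(t,L/t)\text{ is won by }C\},\qquad Y_C(s,L),\qquad W_s\setminus Y_C(s,L),
\]
for all $C$ and all $L\in\mathcal L_s$. By Lemma \ref{lem:res}, $\mathcal Z_s$ contains $Z_C(h,\psi)$ for every path $h$ ending in $s$ and every $\psi\in\Sigma_k$. Put $\beta=b(3\cdot2^nN)$.

Build a tree $\mathcal M'$ and a label-preserving map $g:\mathcal M'\to\mathcal M$ recursively, sending root to root. If $g(x)=s$ is terminal, so is $x$. Otherwise, the space at $x$ and the values of $g$ on it are a fresh copy of a $\mathcal Z_s$-substitute for $\fA_s$ given by Lemma \ref{lem:sub}. Then $g$ maps runs to runs.

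Let $g(x)=s$ be nonterminal, let $Y=Y_C(s,L)$, and let $Y'=g^{-1}(Y)\cap W_x$. If $(s,L)$ is won, then $\Int_CY=Y$ and $\Int_\emptyset(W_s\setminus Y)=\emptyset$. So $Y'$ is $C$-open and nonempty. If $(s,L)$ is lost, then $\Int_C(W_s\setminus Y)=\emptyset$. So $Y'$ meets every nonempty $C$-open set at $x$.

We show by induction on $\psi\in\Sigma_k$ that $\pi\Vdash\psi$ iff $g\pi\Vdash\psi$, for all runs $\pi$ of $\mathcal M'$. Only the two STIT operators need an argument. Assume the claim for $\psi$. Let $h$ be a path of $\mathcal M'$, let $gh$ end in $s$, and put $L=\{\rho\mid gh\cdot\rho\Vdash\psi\}\in\mathcal L_s$.

If $(s,L)$ is won by $C$, let $C$ play after $h$ the sets $Y'$ for the successive goals. These are legal moves by Lemma \ref{lem:uniform}(2). By Lemma \ref{lem:uniform}(3), every admitted run has its image in $L$. If $(s,L)$ is lost, then every $C$-strategy admits a run that stays in the sets $Y'$, and the image of that run is outside $L$. By the induction hypothesis, $C$ wins $\psi$ after $h$ iff it wins $\psi$ after $gh$.

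This holds for all $C$ and $h$. Hence $Z_C(h,\psi)$ is the preimage of $Z_C(gh,\psi)$, and the substitute condition gives the same for their interiors. Lemma \ref{lem:unfold} now yields the claim for $[C]\psi$ and $\st C\psi$. In particular, $\Diamond\phi$ holds on the runs from the root of $\mathcal M'$.
\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
Let $(\lambda,X)$ be tame. The following conditions on $\phi\in\Phi$ are equivalent, and they are decidable:
\begin{enumerate}
\item $\phi$ is satisfiable in an action $X$-model of level $\lambda$;
\item $\phi$ is satisfiable in a $(\lambda,X)$-choice model;
\item $\phi$ is satisfiable in an action $X$-model of level $\lambda$ with finitely many states and actions.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (3) implies (1), and (1) implies (2) by Lemma \ref{lem:having}.

Code a tree as in Lemma \ref{lem:tree} by a labeling of the full $\beta$-ary tree. The label of a node gives the atoms of $\phi$ true there and a $(\lambda,X)$-space on a subset of the directions $\{1,\dots,\beta\}$. The set of labels is finite and computable. Runs are coded by sets of nodes. A $C$-strategy is coded by a subtree in which the children of each nonterminal node form a nonempty $C$-open set. So Definition \ref{def:sem} translates into monadic second-order logic, and we obtain a formula $\Psi$ saying that $\phi$ holds on a run from the root of the coded model. By Lemma \ref{lem:tree} and its proof, (2) implies that some labeling satisfies $\Psi$.

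By Rabin's theorems \cite{Rab69,Rab72}, the existence of such a labeling is decidable, and if there is one, there is one with only finitely many distinct labeled subtrees. In the latter, identify two nonroot states if they have the same last direction and the same labeled subtree. The quotient is a finite $(\lambda,X)$-choice model. The quotient map is an isomorphism on each successor space, so it is a morphism. Theorem \ref{thm:rep} and Lemma \ref{lem:morph} now give (3).
\end{proof}

\paragraph{Remarks}
Merging strategies along a well-order, as in Lemma \ref{lem:uniform}, is a standard device for infinite games; see \cite{Zie98}. Tameness was used only in Lemma \ref{lem:sub}.

\section{Axiomatic systems for the atemporal fragment}\label{sec:ax}

The \emph{atemporal fragment} $\Phi_0$ is generated from the formulas $\nx p$ by the Boolean connectives and the operators $[C]$. This is the usual language of group STIT, with $\nx p$ in the role of an atom that depends on the future.

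At a nonterminal state $s$, a formula of $\Phi_0$ denotes a subset of $W_s$, and $[C]$ denotes $\Int_C$. At a terminal state it is evaluated as in a one-point space. Conversely, a nonempty space with a valuation becomes a choice model if we put it at a root and let each of its points loop. So by Theorem \ref{thm:dec}, for $\lambda\in\{\gr,\si\}$, satisfiability of $\Phi_0$-formulas in $X$-models of level $\lambda$ is satisfiability in nonempty $(\lambda,X)$-spaces.

\begin{definition}[The systems $\mathsf L(\gr,X)$ and $\mathsf L(\si,X)$]
The system $\mathsf L(\gr,X)$ has modus ponens, necessitation for $\Box$, the propositional tautologies, and the schemata
\begin{gather*}
\Box(\phi\to\psi)\to([C]\phi\to[C]\psi)\ \ (\mathtt M),\qquad
[C]\phi\to\phi\ \ (\mathtt T),\qquad
[C]\phi\to[C][C]\phi\ \ (\mathtt 4),\\
\Diamond\phi\to\Box\Diamond\phi\ \ (\mathtt 5),\qquad
[C]\phi\to[E]\phi\ \text{ for }C\subseteq E\ \ (\mathtt{MC}).
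\end{gather*}
If $\pD\in X$, it also has $\phi\to[\AG]\phi$. If $\pI\in X$, it also has
\[
\bigwedge_{j=1}^k\Diamond[C_j]\phi_j\to\Diamond\chi_{\{1,\dots,k\}}\quad(\mathtt{Ind})
\]
for pairwise disjoint nonempty $C_1,\dots,C_k$, where
\[
\chi_{\{j\}}=[C_j]\phi_j,\qquad
\chi_J=\Big[\bigcup_{j\in J}C_j\Big]\bigwedge_{\emptyset\ne J'\subsetneq J}\chi_{J'}\quad\text{for }|J|\ge2.
\]
The system $\mathsf L(\si,X)$ has in addition
\[
[C]\phi\wedge[E]\psi\to[C\cup E](\phi\wedge\psi)\ \text{ for }C\cap E=\emptyset\quad(\mathtt{Agg}).
\]
\end{definition}

\begin{theorem}[Completeness and complexity]\label{thm:ax}
Let $\lambda\in\{\gr,\si\}$. For every $X$, the system $\mathsf L(\lambda,X)$ is sound and complete for the $\Phi_0$-validities of $X$-models of level $\lambda$. For fixed $\AG$, satisfiability of $\Phi_0$-formulas in these models is NP-complete.
\end{theorem}

\begin{proof}
Soundness follows from the definition of $(\lambda,X)$-spaces. For $\mathtt{Ind}$, note that if the antecedent holds, $\chi_J$ denotes $K(P)$, where $P$ pairs each $C_j$, $j\in J$, with the set denoted by $[C_j]\phi_j$.

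For completeness, let $\Gamma_0$ be a maximal consistent set. Let $W$ be the set of maximal consistent sets with the same $\Box$-formulas as $\Gamma_0$, and put $|\phi|=\{\Gamma\in W\mid\phi\in\Gamma\}$. As $\Box$ obeys $\mathsf{S5}$, we have $|\phi|=W$ iff $\Box\phi\in\Gamma_0$. Let $O_C$ consist of all unions of sets $|[C]\phi|$. Then $O_\emptyset=\{\emptyset,W\}$. For $C\subseteq E$, we have $|[C]\phi|=|[E][C]\phi|$ by $\mathtt4$, $\mathtt{MC}$ and $\mathtt T$. So this is a choice space.

We claim that $\Int_C|\phi|=|[C]\phi|$. The inclusion $\supseteq$ follows from $\mathtt T$. If $|[C]\psi|\subseteq|\phi|$, then $\Box([C]\psi\to\phi)$ belongs to all members of $W$. So $|[C]\psi|\subseteq|[C]\phi|$ by $\mathtt4$ and $\mathtt M$. This proves the claim.

With $\mathtt{Agg}$, we have $|[C]\phi|\cap|[E]\psi|=|[C\cup E]([C]\phi\wedge[E]\psi)|$ for disjoint $C,E$. So the space is aggregative. With $\mathtt{Ind}$, take a nonempty plan and shrink each of its sets to a nonempty set $|[C_j]\phi_j|$. This can only shrink $K$. For the new plan, $K$ is $|\chi_{\{1,\dots,k\}}|$ by the claim, and this set is nonempty by $\mathtt{Ind}$. So the space is independent. If $\pD\in X$, make all sets $\AG$-open; the claim survives because $|[\AG]\phi|=|\phi|$. We obtain a $(\lambda,X)$-space in which, valuing $\nx p$ as $|\nx p|$, each $\phi$ denotes $|\phi|$. Hence every consistent formula is satisfiable.

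NP-hardness comes from propositional logic. For membership, apply Lemma \ref{lem:sub} to the sets denoted by the subformulas of $\Diamond\phi$. Its proof shows that a satisfiable $\phi$ holds in the space $\fA'$ of a game with polynomially many actions and outcomes, or in $(\fA')^d$ if $\pD\in X$. The game is total if $\pI\in X$, and $\fA'$ is aggregative if $\lambda=\si$. As $n$ is fixed, we can guess the game and a valuation, check these conditions on its actual powers, and evaluate $\phi$, all in polynomial time.
\end{proof}

\paragraph{Remarks}
The schema $\mathtt{Agg}$ is the pointwise intersection axiom of \cite{VK18}. With partitions, atemporal STIT is NEXPTIME-complete already for two independent agents \cite{BHT08}.

\section{Lower bounds}\label{sec:lower}

\subsection{Undecidability for clear independent models}

We include the argument of \cite{HS08}, adapted to the present models.

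\begin{theorem}\label{thm:undec}
If $n\ge3$ and $\pI\in X$, then satisfiability of $\Phi_0$-formulas in clear $X$-models is undecidable.
\end{theorem}

\begin{proof}
The logic $\mathsf{S5}^3$ is interpreted on products $U_1\times U_2\times U_3$, where $\Box_j$ varies coordinate $j$. It is undecidable \cite{Mad80}. Let $T=\{a_1,a_2,a_3\}\subseteq\AG$. Translate $p$ as $[T]\nx p$ and $\Box_j$ as $[T\setminus\{a_j\}]$.

In a nonempty clear independent space, sending a point to its three cells maps $W$ onto $\Pi_{a_1}\times\Pi_{a_2}\times\Pi_{a_3}$. The truth of $[T]\nx p$ depends only on this triple, which gives a valuation on the product. By induction, a translated formula holds at a point iff the original holds at its triple. A terminal state behaves as a one-point product. Conversely, a product model gives a clear $\{\pS,\pI,\pD\}$-model: $a_j$ chooses a member of $U_j$, and the chosen triple is the next state, which loops.
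\end{proof}

\subsection{No elementary decision procedure for two or more agents}

\emph{Star-free expressions} are built from the letters $0,1$ by union, concatenation and complement. Whether the language $L(e)$ of such an expression is nonempty cannot be decided in elementary time \cite{Sto74}. The usual automata constructions show that a nonempty $L(e)$ contains a word whose length is at most a tower of exponentials of height $O(|e|)$.

\begin{theorem}\label{thm:nonel}
If $n\ge2$, then for every $X$ and each of the seven kinds, satisfiability of $\Phi$-formulas is not decidable in elementary time.
\end{theorem}

\begin{proof}
Given an expression $e_0$, we construct a formula in polynomial time. If it is satisfiable in any model, then $L(e_0)\ne\emptyset$. If $L(e_0)\ne\emptyset$, it is satisfiable in a clear $\{\pS,\pI,\pD\}$-model. This suffices, by Fact \ref{fact:cj} and Lemma \ref{lem:level}.

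\emph{The formula.} Let $I_0=\{1,2,3,4\}$, and let $I_{k+1}$ be the set of subsets of $I_k$ of size $\lfloor|I_k|/2\rfloor$. Members of $I_k$ are \emph{addresses of rank $k$}. The sizes $4,6,20,\dots$ grow as a tower. Choose $r\ge1$, with $r=O(|e_0|)$, such that $|I_r|$ exceeds the above bound on word length.

Fix distinct agents $a,b$. We use a supply of \emph{sorts} $\tau$. Each is declared universal or existential, and has its own atoms $\mathit{exit}_\tau$ and $\mathit{stop}_\tau$. Put
\[
\Delta_\tau\psi=\st a\big(\neg\Ev\mathit{exit}_\tau\wedge(\Ev\mathit{stop}_\tau\to\psi)\big),\qquad\nabla_\tau\psi=\neg\Delta_\tau\neg\psi .
\]
With further atoms $z_x,y_x$ ($x\in I_0$), $\mathit{beg}_k$ and $\mathit{end}_k$, put
\[
\theta_0=\bigvee_{x\in I_0}(z_x\wedge\Ev y_x),\qquad
\theta_{k+1}=\Delta_\tau\big(\neg\mathit{end}_{k+1}\Un(\mathit{beg}_k\wedge\theta_k)\big),
\]
using a fresh universal sort at each step. Write $\cell$ for $\mathit{beg}_r$, and call the positions where it holds \emph{cells}. A \emph{marker} is a formula $M=\cell\wedge\theta_r$, built with its own fresh sorts. The formula $\one(M)=\neg M\Un(M\wedge\neg\nx\Ev M)$ says that $M$ holds exactly once from now on.

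For an expression $e$ and a marker $M$, we define $e^+(M)$ and $e^-(M)$. Let $l_1=p$ and $l_0=\neg p$. For a letter $c$, put $c^+(M)=\neg M\wedge l_c\wedge\nx(\neg\cell\Un M)$ and $c^-(M)=\neg c^+(M)$. Complement exchanges the two signs. Union gives a disjunction for $+$ and a conjunction for $-$. Finally,
\begin{align*}
(ef)^+(M)={}&\Delta_\tau\Big(\one(M')\wedge\one(M'')\wedge e^+(M')\wedge\Ev\big(M'\wedge\Ev M''\wedge f^+(M'')\big)\Big)\\
&\wedge\Ev(M\wedge\nabla_\tau M''),\\
(ef)^-(M)={}&\Delta_\tau\Big(\Ev M'\to\big(\one(M')\wedge e^-(M')\big)\Big)\\
&\wedge\Al\Big((\cell\wedge\Ev M)\to\big(f^-(M)\vee\nabla_\tau M'\big)\Big).
\end{align*}
Here $M',M''$ are fresh markers. The sort $\tau$ is fresh, existential in the first clause and universal in the second. Our formula is $\cell\wedge\one(M)\wedge e_0^+(M)$. Each subexpression is translated once, so its size is polynomial. Each sort occurs at only one nesting depth of the operators $\Delta$.

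\emph{From a model to a word.} The following holds in every model.
\begin{quote}
$(*)$ If $\Delta_\tau\psi$ holds at position $i$ of $\pi$ and $\nabla_\tau\chi$ holds at position $j\ge i$, then some run that agrees with $\pi$ through position $j$ satisfies $\psi$ at $i$ and $\chi$ at $j$.
\end{quote}
Indeed, continue from position $j$ the strategy witnessing $\Delta_\tau\psi$. The continuation admits the suffix of $\pi$. Since $\Delta_\tau\neg\chi$ fails at $j$, it also admits a run $\rho$ that violates $\neg\Ev\mathit{exit}_\tau\wedge(\Ev\mathit{stop}_\tau\to\neg\chi)$. The original strategy admits $\pi_i\dots\pi_{j-1}\rho$, so $\mathit{exit}_\tau$ never occurs on that run. Hence $\rho\Vdash\Ev\mathit{stop}_\tau\wedge\chi$, and therefore $\pi_i\dots\pi_{j-1}\rho\Vdash\psi$.

For cells $i\le j$, let $u(i,j)$ be the word spelled by $p$ at the cells in $[i,j)$. Suppose $i$ is a cell and $j$ is the only position $\ge i$ where $M$ holds. We show by induction that $e^+(M)$ at $i$ implies $u(i,j)\in L(e)$, and that $e^-(M)$ at $i$ implies $u(i,j)\notin L(e)$. Only concatenation needs an argument.

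Suppose $(ef)^+(M)$ holds at $i$. Apply $(*)$ to $i$ and $j$. On the resulting run, from $i$ on, $M''$ holds only at $j$, and $M'$ holds only at one cell $m\le j$. Moreover, $e^+(M')$ holds at $i$ and $f^+(M'')$ at $m$. So $u(i,m)\in L(e)$ and $u(m,j)\in L(f)$.

Suppose $(ef)^-(M)$ holds at $i$, and let $m\in[i,j]$ be a cell. If $f^-(M)$ holds at $m$, then $u(m,j)\notin L(f)$. Otherwise, apply $(*)$ to $i$ and $m$. On the resulting run, $M'$ holds only at $m$ from $i$ on, and $e^-(M')$ holds at $i$. So $u(i,m)\notin L(e)$. Thus no factorization puts $u(i,j)$ in $L(ef)$.

\emph{From a word to a model.} The \emph{block} of $x\in I_0$ is one state labeled $\mathit{beg}_0$ and $z_x$. The block of $x\in I_{k+1}$ consists of a state labeled $\mathit{beg}_{k+1}$, the blocks of the members of $x$, and a state labeled $\mathit{end}_{k+1}$. Take $u\in L(e_0)$ with $|u|<|I_r|$. The model starts with a nonbranching \emph{stem} made of the blocks of $|u|+1$ distinct addresses of rank $r$. The atom $p$ spells $u$ on its first $|u|$ cells.

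The stem leads to the root of a finite tree of \emph{nodes}, to be specified below. Each node has a sort (a dummy one for the root), and nodes of the same sort have the same depth. At a node of sort $\tau$, agent $a$ either moves to a sink labeled $\mathit{exit}_\tau$ or passes the turn to $b$. Then $b$ does one of three things:
\begin{itemize}
\item moves to the node's own sink, labeled $\mathit{stop}_\tau$;
\item moves to a child of universal sort;
\item names an existential sort occurring among the children, whereupon $a$ picks a child of that sort.
\end{itemize}
Sinks loop. At each state only one agent has a choice, and distinct choices lead to distinct states. So the model is a clear $\{\pS,\pI,\pD\}$-model. Let $\pi^v$ be the run from the start of the stem to the stop sink of node $v$.

Let $\tau$ be a sort of depth one greater than $v$. At each position of the stem, we have:
\begin{quote}
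$(**)$ For universal $\tau$, $\Delta_\tau\psi$ holds on $\pi^v$ iff $\psi$ holds on $\pi^{v'}$ for every $\tau$-child $v'$ of $v$. For existential $\tau$, provided $v$ has a $\tau$-child, the same holds with ``some'' in place of ``every''.
\end{quote}
From left to right: a strategy admitting $\pi^v$ passes the turn at $v$. Agent $b$ can then reach any universal $\tau$-child, or make $a$ pick an existential one. There $a$ must not exit, so $b$ can stop. From right to left: let $a$ follow $\pi^v$, pick a suitable $\tau$-child of $v$ when asked, pass the turn at $\tau$-children of $v$, and exit at every other node off $\pi^v$.

By $(**)$, subtrees attached to a node under different sorts do not interfere. We claim that for any $S\subseteq I_k$ we can equip a node $v$ so that, on $\pi^v$, $\theta_k$ holds at the start of a block of rank $k$ iff its address is in $S$. For $k=0$, label the stop sink of $v$ with the atoms $y_x$ for $x\in S$. For $k+1$, give $v$ one $\tau$-child for each $x'\in I_{k+1}\setminus S$, equipped for $I_k\setminus x'$. By $(**)$, $\theta_{k+1}$ holds at the block of $x$ iff $x\not\subseteq x'$ for all these $x'$. All members of $I_{k+1}$ have the same size, so this means $x\in S$. In particular, a marker can be made to hold on $\pi^v$ at exactly one prescribed cell. We say that it \emph{marks} this cell at $v$.

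Suppose $M$ marks $j$ at $v$. We extend the tree below $v$ so that, on $\pi^v$ and for every cell $i\le j$, $e^+(M)$ holds at $i$ if $u(i,j)\in L(e)$. Likewise, we can make $e^-(M)$ hold at $i$ whenever $u(i,j)\notin L(e)$. We use recursion on $e$; letters, union and complement are immediate.
\begin{itemize}
\item For $(ef)^+$, add a $\tau$-child for each cell $m\le j$, at which $M'$ marks $m$ and $M''$ marks $j$. Extend each child for $e^+(M')$ and $f^+(M'')$. By $(**)$, a factorization at $m$ selects a child that verifies the first conjunct. The second holds because $M''$ marks $j$ at all children.
\item For $(ef)^-$, add a $\tau$-child for each cell $m\le j$ with $u(m,j)\in L(f)$, at which $M'$ marks $m$. Extend each child for $e^-(M')$, and extend $v$ for $f^-(M)$. If $u(i,j)\notin L(ef)$, then every child with $m\ge i$ has $u(i,m)\notin L(e)$, which gives the first conjunct. Each cell $m\le j$ satisfies $f^-(M)$ or has a child, which gives the second.
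\end{itemize}
Apply this at the root to $e_0^+(M)$, with $M$ marking the last cell. Our formula then holds at the start of the stem.
\end{proof}

\section{With three or more agents, the seven kinds of models determine three logics}\label{sec:main}

\begin{theorem}[Classification]\label{thm:main}
Fix $n\ge1$ agents, a set $X\subseteq\{\pS,\pI,\pD\}$, and one of the seven kinds of models. Consider the logic of the $X$-models of this kind in the language $\Phi$.
\begin{enumerate}
\item It depends only on $X$ and the level $\lambda$ of the kind. Call it $\Lambda(\lambda,X)$.
\item It is undecidable if and only if $\lambda=\cl$, $\pI\in X$ and $n\ge3$.
\item If it is decidable and the kind is not tree-like, then every formula satisfiable in these models is satisfiable in a finite one.
\item If $n\ge2$, it is not decidable in elementary time.
\item If $n\ge3$, then $\Lambda(\gr,X)\subsetneq\Lambda(\si,X)\subsetneq\Lambda(\cl,X)$, and both inclusions are strict already on $\Phi_0$.
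\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is Lemma \ref{lem:level}. Item 2 follows from Theorems \ref{thm:dec} and \ref{thm:undec}. Item 3 follows from Theorem \ref{thm:dec} and Fact \ref{fact:cj}(2). Item 4 is Theorem \ref{thm:nonel}.

The inclusions in item 5 follow from Fact \ref{fact:cj}(1). Formula \eqref{eq:agg} is an instance of $\mathtt{Agg}$, so it is valid at level $\si$, and it fails at level $\gr$ by Example \ref{ex:gr}. Formula \eqref{eq:normal} is valid at level $\cl$, where a successor lies in only one power of $a$, and it fails at level $\si$ by Example \ref{ex:si}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The seven kinds of models of \cite{CJ25} agree on what coalitions can ensure. With three or more agents, they fall into three groups once we ask which guarantees a given run is compatible with. In the atemporal language, the step from grand-coalition-first to single-coalition-first models adds one axiom schema. The further step to clear models, under independence, takes satisfiability from NP to undecidability. Before that step, even the full language with until and strategies is decidable.

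Three questions remain. We have not axiomatized the full language. We have not determined the complexity of the fragment without $\st C$, to which the proof of Theorem \ref{thm:nonel} does not apply. Finally, our constructions put no uniform bound on the number of choices of an agent that contain a given outcome. Clear models are the case where this number is one. We do not know whether the logic of three independent agents stays undecidable under every fixed bound.

\end{document}
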